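# GoldenStep: Minimax step size search for exact MCMC on log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive Markov chain Monte Carlo (MCMC) methods such as AutoStep search for a step size at every iteration, and then verify that the search ends the same way from the proposed state. We determine how cheap this can be for memoryless samplers that evaluate an unnormalized density and leave every target invariant. On univariate log-concave targets whose width is within a factor $2^n$ of the initial step size, the best worst-case spectral gap with $k$ evaluations per iteration is of order $\min\{1,\varphi^k/n\}$, where $\varphi$ is the golden ratio. At stationarity, a nearly independent draw costs $\log_\varphi n+O(1)$ evaluations. If invariance is required only for log-concave targets, $\varphi$ becomes $2$, so unconditional invariance asymptotically costs 44% more. The lower bounds follow from a two-sided Kraft inequality and do not assume reversibility. For smooth univariate targets with condition number at most $\kappa$, the optimal cost is $(1+o(1))\log_\varphi\log\kappa$, even with access to derivatives. In every dimension, a version of our sampler attains a constant fraction of the Dirichlet form of hit-and-run on log-concave targets, at an expected cost that is doubly logarithmic in the step size error.

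## 1. Introduction

The step size of an MCMC kernel should match the scale of the target. That scale is rarely known in advance, and it can change by orders of magnitude between regions of the state space, or between the conditionals of a Gibbs sampler. It is therefore natural to ask how much a sampler must pay when its initial step size $\theta_0$ is wrong by a factor as large as $2^n$.

Existing kernels pay in one of three ways. With a *fixed* step size, the spectral gap deteriorates exponentially in $n$ or faster (Livingstone & Zanella, 2022). A *randomized* step size softens this loss, at the price of spending some iterations on unsuitable scales (Grazzi et al., 2026). A *search* spends additional density evaluations to find the scale within each iteration. Examples include slice sampling with doubling (Neal, 2003) and autoMALA (Biron-Lattes et al., 2024); Bou-Rabee et al. (2024) give a general framework for local tuning. Our starting point is AutoStep (Liu et al., 2025), which doubles or halves the step size and accepts a move only if the same search from the proposal gives the same result. Liu et al. show that its random walk version makes $O(|\log\theta_0|)$ evaluations on average on strongly log-concave targets with Lipschitz gradients. They do not determine whether this rate can be improved, or how much of the second search is necessary.

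In this work, we answer both questions. Call a sampler *exact* if it leaves every target invariant. For univariate log-concave targets, we show that the smallest budget with which an exact, memoryless sampler can turn a stationary draw into a nearly independent one is

$$\log_\varphi n+O(1),\qquad \varphi=\tfrac12(1+\sqrt5),\qquad \log_\varphi n\approx1.44\log_2n .$$

Bisection on the exponent of the step size takes $\log_2n$ evaluations, and this is optimal if invariance is needed only for log-concave targets. Repeating the bisection from the proposal would take $2\log_2n$. Thus the reversibility check can be shortened, but no alternative correction, reversible or not, can remove its cost. We attain the optimum with a new sampler, *GoldenStep*. We also find the optimal efficiency at every smaller budget, obtain the same leading constant for smooth strongly log-concave targets, and give upper and lower bounds of matching order in every dimension. Appendix A contains the proofs.

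The closest earlier results are those of Chewi et al. (2022a,b). They show that sampling a univariate target with known mode and condition number $\kappa$ takes $\Theta(\log\log\kappa)$ queries, and prove a discrete analogue. Their samplers start from scratch. In their hard families a single draw from the target reveals its approximate scale, so their lower bounds do not apply to a stationary Markov transition. They also do not identify a leading constant or a cost of invariance.

Several ingredients of our sampler are borrowed. Bisection on an exponent is used by Chewi et al. and, in optimization, by Carmon & Hinder (2022). Slices and randomly placed nested intervals come from Neal (2003). Unbounded search and its link to Kraft's inequality go back to Bentley & Yao (1976), and Fibonacci trees are classical when the two outcomes of a test cost one and two units (see Kapoor & Reingold, 1989). Our main contribution is to show that invariance forces this cost structure on every sampler.

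## 2. Background

A *target* is a measurable function $\gamma:\mathbb R^d\to[0,\infty)$ with finite positive integral, and $\pi=\gamma/\int\gamma$. A *sampler* is a randomized algorithm that receives $x$ and $\gamma(x)>0$, evaluates $\gamma$ at $N$ further, adaptively chosen points, and returns a new state. It has no other access to $\gamma$ and keeps no memory between iterations. It has *budget* $k$ if $N\le k$ always.

A sampler is *exact on a class* of targets if, for each target in the class, it halts almost surely from $\pi$-almost every $x$ and its kernel $K$ leaves $\pi$ invariant. It is *exact* if this holds for all targets. This is the usual guarantee of Metropolis methods, whose efficiency depends on the shape of the target but whose validity does not.

Let $X\sim\pi$ and $Y\sim K(X,\cdot)$. The Dirichlet form is $\mathcal E_K(f)=\frac12\mathbb E(f(Y)-f(X))^2$ for $f\in L^2(\pi)$. The *width* of a log-concave density on $\mathbb R$ is

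$$\lambda=\big|\{t:\pi(t)>e^{-1}\sup\pi\}\big| .$$

For such densities we measure performance by

$$\mathrm{Gap}=\inf_f\frac{\mathcal E_K(f)}{\operatorname{Var}_\pi f},\qquad \mathrm{Jump}=\frac{\mathbb E|Y-X|}{\lambda},\qquad \mathrm{Dep}=\|\mathrm{Law}(X,Y)-\pi\otimes\pi\|_{\rm TV}.$$

After $T$ stationary iterations, the mean displacement is at most $T\lambda\cdot\mathrm{Jump}$. An upper bound on Jump therefore limits nonreversible chains as well.

In dimension $d$ the benchmark is hit-and-run (Bélisle et al., 1993), which draws a uniform direction and samples $\pi$ exactly along the resulting line. We write $\mathrm{Eff}=\inf_f\mathcal E_K(f)/\mathcal E_{\rm HR}(f)$, which equals Gap when $d=1$.

Throughout, $c$ and $C$ are positive absolute constants whose values may change. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$, and satisfy $F_k\ge\varphi^{k-2}$.

## 3. GoldenStep MCMC

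GoldenStep moves along a random line through the current state. Its search uses a random grid on that line, so that the current state and the proposal can share evaluations.

Parametrize the line by arc length $t$, and write $\gamma(t)$ for the restriction of the target. For each *level* $j\in\mathbb Z$, let $h_j=\theta_02^j$. Given independent fair bits $(\beta_i)_{i\in\mathbb Z}$, define the nested grids

$$G_j=h_j\mathbb Z-\sum_{i<j}\beta_ih_i .$$

The offset of $G_j$ is uniform and determines all finer grids, so the law of the whole family is translation invariant. Let $L_j(t)$ be the largest point of $G_j$ not exceeding $t$, and call $D_j(t)=[L_j(t),L_j(t)+h_j)$ the *cell* of $t$. For a state $(t,u)$ with $0<u<\gamma(t)$, the *test at level $j$* asks whether $\gamma(L_j(t))>u$.

**Algorithm 1 (one iteration of GoldenStep).** The inputs are $x$, $\theta_0$, and a set of levels $W$ that is either finite or equal to $\mathbb Z$.

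1. **Refresh.** Draw a uniform unit vector $z$, grids on the line $t\mapsto x+tz$, and $u\sim\mathrm{Unif}(0,\gamma(x))$. Set $t=0$.
2. **Select.** Use tests to choose a level $J=J(t,u)\in W$, as described below.
3. **Propose.** Generate $(t',u')$ by one of the following moves, fixed in advance.
   - *Uniform move:* draw $t'$ uniformly from $D_J(t)$ and keep $u'=u$. If $\gamma(t')\le u$, return $x$.
   - *Resampling move* (Tjelmeland, 2004): draw $t_1,\dots,t_M$ independently and uniformly from $D_J(t)$. Choose $t'$ among $t,t_1,\dots,t_M$ with probabilities proportional to $\gamma$, and draw $u'\sim\mathrm{Unif}(0,\gamma(t'))$.
4. **Check.** Repeat the tests of Step 2 at $(t',u')$. Return $x+t'z$ if all answers are unchanged, and $x$ otherwise.

Step 3 uses $M$ evaluations, where $M=1$ for the uniform move.

### 3.1 Step size selection

The selector maintains a set of candidate levels, initially $W$. A "yes" at level $j$ removes all candidates $\le j$, and a "no" removes all candidates $>j$. The last remaining candidate is $J$. Different sequences of answers lead to different levels, so Step 4 passes exactly when $J(t',u')=J(t,u)$. On a log-concave target the answers are monotone in $j$. Then $J$ is the smallest level in $W$ that answers "no", or $\max W$ if there is none.

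The two answers have different costs. Every "no" occurs at a level $j\ge J$. Since $t'\in D_J(t)$, we have $L_j(t')=L_j(t)$, and the check reuses the stored value. Every "yes" occurs at a level $j<J$, where the check may need a new evaluation. We therefore charge one evaluation for a "no" and two for a "yes".

For finite $W$, the selector proceeds as follows. While several candidates remain, let $b$ be the least integer such that there are at most $F_{b+1}$ of them, and test the $F_b$-th smallest. A "no" leaves $F_b$ candidates, and a "yes" leaves at most $F_{b-1}$. By induction, for every $b\ge0$,

$$|W|\le F_{b+1}\ \Longrightarrow\ N\le M+b,\qquad\text{and hence}\qquad N\le M+\log_\varphi|W|+2. \tag{1}$$

With the uniform move, $k$ evaluations cover $F_k$ levels. For example, ten evaluations cover 55 levels, or about sixteen orders of magnitude, including the proposal and the check.

### 3.2 Unbounded search

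If no range of scales is known, take $W=\mathbb Z$. First test level $0$. After a "yes", test the levels $F_r$ for $r=2,4,8,\dots$ until the answer changes. After a "no", do the same with $-F_r$. Then bisect on $r$ until the candidates lie between two consecutive members of $\{0,\pm F_2,\pm F_3,\dots\}$, and finish with the finite search.

The first stage uses $O(\log\log(3+|J|))$ tests and leaves at most $1+|J|$ candidates. With the uniform move,

$$N\le\log_\varphi(3+|J|)+C\log\log(3+|J|). \tag{2}$$

## 4. Theoretical Analysis

We first analyze GoldenStep and then compare it with all other samplers.

### 4.1 Invariance

Invariance does not require the answers to the tests to be monotone, so no shape assumption is needed.

**Proposition 4.1.** *For either move, and for $W$ finite or equal to $\mathbb Z$, GoldenStep is exact and $\pi$-reversible.*

### 4.2 Efficiency and expected cost

On a log-concave target, it suffices that the range of the search contains the right scale.

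**Proposition 4.2.** *Let $\pi$ be log-concave on $\mathbb R$, and let $j^\circ$ be the least level with $h_{j^\circ}\ge2\lambda$. Suppose $W$ is $\mathbb Z$ or a finite set of consecutive integers containing $j^\circ$. Then GoldenStep with the uniform move has $\mathrm{Gap}\ge c$.*

For log-concave $\pi$ on $\mathbb R^d$, let $\lambda(x,z)$ be the width of its conditional density on the line through $x$ with direction $z$. We measure the step size error by $\Lambda=\mathbb E|\log_2(\lambda(X,z)/\theta_0)|$, where $X\sim\pi$ and $z$ is a uniform unit vector.

**Corollary 4.3.** *For every $d$ and every log-concave $\pi$ on $\mathbb R^d$, GoldenStep with $W=\mathbb Z$ and the uniform move satisfies, at stationarity,*

$$\mathrm{Eff}\ge c,\qquad \mathbb EN\le\log_\varphi(3+\Lambda)+C\log\log(3+\Lambda).$$

For a fixed strongly log-concave target with Lipschitz gradients, $\lambda(x,z)$ lies between two positive constants. The expected cost is then at most $(1+o(1))\log_\varphi|\log\theta_0|$ as $\theta_0\to0$ or $\infty$. This improves exponentially on the $O(|\log\theta_0|)$ bound of Liu et al. (2025, Section 4.3).

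### 4.3 A two-sided Kraft inequality

Fix $d,n\ge1$ and let $\Omega=[0,2^n)^d$. For $x\in\Omega$ and $0\le j\le n$, let $I_j(x)$ be the half-open dyadic cube of side $2^j$ containing $x$. In *experiment $j$*, we draw $X$ uniformly from $\Omega$ and run the sampler once from $X$ on the target $\mathbf 1_{I_j(X)}$. Given the cube, this is a stationary transition. Write $\mathbb E_j$ and $\mathbb P_j$ for expectation and probability in this experiment.

**Proposition 4.4.** *If a sampler is exact on indicators of finite unions of dyadic unit cubes, then*

$$\sum_{j=1}^n\mathbb E_j\left[\frac{\|Y-X\|_\infty}{2^j}\,\varphi^{-N}\right]\le15 .$$

*If it is exact only on indicators of dyadic cubes, the same bound holds with $2^{-N}$ in place of $\varphi^{-N}$.*

The proof uses random *decoy* targets made of nested shells around a unit cube. Each shell is present with probability $p$ and absent with probability $q=1-p$. A run with few evaluations has a good chance of being unchanged on the decoy, whatever scale it came from. The flow out of the central cube cannot exceed its mass, which gives one Kraft inequality. By invariance, the flow into the cube cannot exceed its mass either, which gives a second.

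Evaluations at coarse scales contribute a factor $q$ to both inequalities. Evaluations at fine scales are near only one of $X$ and $Y$, and contribute a factor $p$ to only one inequality. Balancing the two kinds requires $p=q^2$, that is, $q=1/\varphi$.

A first consequence is that the doubly logarithmic rate in Corollary 4.3 is optimal over log-concave targets in every fixed dimension.

**Corollary 4.5.** *For every exact sampler on $\mathbb R^d$ and every $n\ge2$, there is a uniform target on a cube of side $\theta_02^j$, with $1\le j\le n$, for which*

$$\frac{\mathrm{Eff}}{1+\mathbb EN}\le\frac C{\log n}.$$

*The same holds for sides $\theta_02^{-j}$.*

These cubes have $\Lambda\le n+O_d(1)$, so GoldenStep attains this order.

### 4.4 The cost of invariance

Let $\mathcal L_n$ be the class of log-concave targets on $\mathbb R$ with $2^{-n}\le\lambda/\theta_0\le2^n$. Samplers may depend on $n$ and $\theta_0$.

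**Theorem 4.6.** *Let $k,n\ge1$ be integers and let $\varepsilon\in(0,1)$.*

*(a) With the supremum taken over exact samplers with budget $k$,*

$$c\min\{1,\varphi^k/n\}\le\sup\ \inf_{\mathcal L_n}\ \mathrm{Gap}\le C\min\{1,\varphi^k/n\}.$$

*The same bounds hold for* Jump.

*(b) The smallest budget of an exact sampler with $\mathrm{Dep}\le\varepsilon$ throughout $\mathcal L_n$ is $\log_\varphi n+O_\varepsilon(1)$.*

*(c) If exactness is required only on log-concave targets, then (a) and (b) hold with $2$ in place of $\varphi$.*

*In each case the stated performance is attained by a reversible sampler.*

These lower bounds concern memoryless kernels. When a target has one relevant scale, a tuning scheme can learn it and amortize the search (Liu et al., 2025; Campbell, 2026). Tuning fixed parameters does not help when the scale keeps changing. For example, consider the uniform distribution on pairs $(I,t)$, where $I\subseteq[0,2^n)$ is a dyadic interval of length at least $2$ and $t\in I$. Suppose a Gibbs scheme updates $t$ by passing $\mathbf 1_I$ to an exact sampler as a black box. At stationarity this is experiment $j$ for a uniformly random $j$. With budget $k$, the mean jump relative to $|I|$ is therefore at most $15\varphi^k/n$, for every setting of the sampler's parameters.

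### 4.5 Smooth strongly log-concave targets

The hard targets above are discontinuous. We next show that the golden ratio persists for smooth targets, and that derivatives do not remove it. Let $\mathcal M_\kappa$ be the class of targets $e^{-U}$ with $U\in C^\infty(\mathbb R)$ and $\nu\le U''\le\kappa\nu$ for some $\nu>0$. The sampler may know $\kappa$, but it is given neither $\nu$ nor the mode.

**Theorem 4.7.** *Fix $\varepsilon\in(0,1)$ and let $\kappa\to\infty$.*

*(a) For any $\theta_0$, there is an exact reversible sampler with $\mathrm{Dep}\le\varepsilon$ throughout $\mathcal M_\kappa$ and budget $\log_\varphi\log\kappa+O_\varepsilon(1)$, uniformly in $\theta_0$.*

*(b) Suppose a sampler receives $U$ and all its derivatives at the current state and at each evaluated point. If it is exact on positive $C^\infty$ targets and has $\mathrm{Dep}\le\varepsilon$ throughout $\mathcal M_\kappa$, then its budget is at least*

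$$\log_\varphi\log\kappa-O_\varepsilon(\log\log\log\kappa).$$

A bound on the condition number thus removes the dependence on $\theta_0$ altogether, and $\log\kappa$ takes the role of $n$.

## 5. Conclusion

We determined the minimax cost of step size selection for exact, memoryless samplers on univariate log-concave targets, and its order in every fixed dimension. The logarithmic cost of AutoStep can be made doubly logarithmic. Invariance for all targets raises the optimal univariate cost by the factor $1/\log_2\varphi\approx1.44$.

The results count density evaluations in exact arithmetic. We have not optimized the absolute constants or tested GoldenStep empirically. Two questions remain open: whether the error term in Theorem 4.7(b) can be made bounded, and what the analogous theory is for samplers with limited memory.

## References

Andrieu, C., Lee, A., and Vihola, M. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

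Bélisle, C., Romeijn, H. E., and Smith, R. L. Hit-and-run algorithms for generating multivariate distributions. *Mathematics of Operations Research*, 18(2), 1993.

Bentley, J. L. and Yao, A. C. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3), 1976.

Biron-Lattes, M., Surjanovic, N., Syed, S., Campbell, T., and Bouchard-Côté, A. autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. *AISTATS*, 2024.

Bou-Rabee, N., Carpenter, B., and Marsden, M. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253, 2024.

Campbell, T. Optimal slice-adaptive tuning of hybrid slice sampling. arXiv:2609.08172, 2026.

Carmon, Y. and Hinder, O. Making SGD parameter-free. *COLT*, 2022.

Chewi, S., Gerber, P., Lu, C., Le Gouic, T., and Rigollet, P. The query complexity of sampling from strongly log-concave distributions in one dimension. *COLT*, 2022a. arXiv:2105.14163.

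Chewi, S., Gerber, P., Lu, C., Le Gouic, T., and Rigollet, P. Rejection sampling from shape-constrained distributions in sublinear time. *AISTATS*, 2022b. arXiv:2105.14166.

Grazzi, S., Livingstone, S., and Riou-Durand, L. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710, 2026.

Kapoor, S. and Reingold, E. M. Optimum lopsided binary trees. *Journal of the ACM*, 36(3), 1989.

Liu, T., Surjanovic, N., Biron-Lattes, M., Bouchard-Côté, A., and Campbell, T. AutoStep: Locally adaptive involutive MCMC. *ICML*, 2025. arXiv:2410.18929.

Livingstone, S. and Zanella, G. The Barker proposal: Combining robustness and efficiency in gradient-based MCMC. *Journal of the Royal Statistical Society B*, 84(2), 2022.

Neal, R. M. Slice sampling. *Annals of Statistics*, 31(3), 2003.

Tjelmeland, H. Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU, 2004.

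## A. Proofs

**Lemma A.1.** *Let $(P_j)$ be countably many $\mu$-reversible kernels, and let $J$ be a measurable index function. The kernel that proposes $s'\sim P_{J(s)}(s,\cdot)$ and moves only if $J(s')=J(s)$ is $\mu$-reversible.*

*Proof.* Off the diagonal, its flow is $\sum_j\mathbf 1\{J(s)=J(s')=j\}\,\mu(ds)P_j(s,ds')$, which is symmetric. ∎

**Proof of Proposition 4.1.** Condition on the oriented line. Almost surely $\gamma$ is integrable on it, so each slice $S_u=\{t:\gamma(t)>u\}$ has finite length. By translation invariance, we may regard the grids as drawn independently of the position $t$.

The probability of a "yes" at level $j$ is $|S_u\cap(t-h_j,t]|/h_j$. It tends to $0$ as $j\to\infty$. By the Lebesgue density theorem, it tends to $1$ as $j\to-\infty$ for almost every $t\in S_u$. The unbounded search runs forever only if it receives "yes" throughout a fixed sequence of levels tending to $\infty$, or "no" throughout one tending to $-\infty$. It therefore halts almost surely. The check repeats only finitely many tests.

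Now condition on the grids, and let $\mu$ be Lebesgue measure on $\{(t,u):0<u<\gamma(t)\}$. At a fixed level, the uniform move is $\mu$-reversible because its proposal is symmetric within each cell.

For the resampling move in a cell $D$, the joint density of $(t,u)$, $(t',u')$ with $t'\ne t$, and the $M-1$ unused candidates is

$$\frac{M\,|D|^{-M}}{\gamma(t)+\gamma(t')+\sum_{\text{unused}}\gamma(t_i)},$$

which is symmetric in the two states. The event $t'=t$ has a probability that does not depend on $u$, and on it $u$ is redrawn uniformly. Hence this move is also $\mu$-reversible.

By Lemma A.1, Steps 2–4 are $\mu$-reversible. Step 1 draws $u$ from its conditional law, so $(t,t')$ is exchangeable at stationarity. Averaging over grids and lines completes the proof. ∎

In the next two lemmas, $\pi$ is a log-concave density on $\mathbb R$, $m=\sup\pi$, and $S_u=\{\pi>u\}$. The *core* $S_*=S_{m/e}$ is an interval with endpoints $t_-<t_+$ and length $\lambda$.

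**Lemma A.2.**

1. *If $u=me^{-\xi}$ with $\xi>0$, then $\lambda\min\{1,\xi\}\le|S_u|\le\lambda\max\{1,\xi\}$.*
2. *We have $1/2\le m\lambda\le e$. If $(t,u)$ is uniform under the graph of $\pi$, then $\xi=\log(m/u)$ has density at most $e^{1-\xi}\max\{1,\xi\}$.*
3. *For $t_+<y<x$, we have $\pi(x)\le e^{-(x-y)/\lambda}\pi(y)$. The symmetric statement holds to the left of the core.*
4. *Every $\pi$-invariant kernel satisfies $\mathrm{Gap}\le12e\cdot\mathrm{Jump}$.*

*Proof.* By log-concavity, $\xi\mapsto|S_{me^{-\xi}}|$ is concave. It is also nonnegative and nondecreasing, and it equals $\lambda$ at $\xi=1$. This gives part 1.

The density of $\xi$ is $me^{-\xi}|S_{me^{-\xi}}|$. Integrating and using part 1 gives $1\le m\lambda(1+1/e)$. Also $m\lambda/e\le\pi(S_*)\le1$. This gives part 2.

The convex function $-\log\pi$ comes arbitrarily close to its infimum within the core, and exceeds that infimum by at least $1$ beyond $t_+$. Its slopes beyond $t_+$ are therefore at least $1/\lambda$, which is part 3.

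Finally, let $f(t)$ be the projection of $t$ onto $[t_-,t_+]$. Then $\operatorname{Var}_\pi f\ge(m/e)\lambda^3/12\ge\lambda^2/(24e)$, while $\mathcal E_K(f)\le\lambda\mathbb E|Y-X|/2$. This gives part 4. ∎

**Lemma A.3.** *Let $Q_r(S)=\iint_{S\times S}\mathbf 1\{|x-y|\le r\}(f(x)-f(y))^2\,dx\,dy$, where $f\in L^2(\pi)$. Then*

$$\operatorname{Var}_\pi f\le\frac{25e}{\lambda}\int_0^{m/e}Q_{2\lambda}(S_u)\,du .$$

*Proof.* Define an auxiliary kernel $R$. From a point within distance $\lambda$ of the core, it jumps uniformly into the core. From any other point, it moves toward the core by a uniform distance in $[\lambda/2,\lambda]$.

Put $g=f-\lambda^{-1}\int_{S_*}f$. Then $Rg=0$ within distance $\lambda$ of the core. By Jensen's inequality and Lemma A.2(3),

$$\int_{t_++\lambda}^\infty\pi\,(Rg)^2\le\frac2\lambda\int_{\lambda/2}^{\lambda}\int_{t_++\lambda}^\infty\pi(x)g(x-s)^2\,dx\,ds\le e^{-1/2}\int_{t_+}^\infty\pi g^2 .$$

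The same holds on the left. Thus $\|Rg\|\le e^{-1/4}\|g\|\le\frac45\|g\|$ in $L^2(\pi)$, and

$$\operatorname{Var}_\pi f\le\|g\|^2\le25\|g-Rg\|^2\le25\iint\pi(x)R(x,y)(f(x)-f(y))^2\,dx\,dy .$$

In both cases of the definition of $R$,

$$\pi(x)R(x,y)\le\frac e\lambda\min\{\pi(x),\pi(y),m/e\}\,\mathbf 1\{|x-y|\le2\lambda\}.$$

The minimum equals $\int_0^{m/e}\mathbf 1\{x,y\in S_u\}\,du$, which proves the claim. ∎

**Proof of Proposition 4.2.** The algorithm is unaffected by the normalization of $\gamma$, so take $\gamma=\pi$. Fix $u<m/e$. The slice $S=S_u$ is an interval with endpoints $a<b$ and length $|S|\ge\lambda$. Let $\bar h=\sup_{j\in W}h_j\ge2\lambda$ and $H=\min\{|S|,\bar h\}$. We bound the transition density between points $a<x<y<b$ with $y-x\le2H/3$, starting with the orientation $z=+1$.

*Case $\bar h\ge2|S|$.* Here $H=|S|$. Choose $j$ with $|S|\le h_j<2|S|$. Then $j+1\in W$, because $h_{j+1}$ is the smallest step size that is at least $2|S|$, and $2\lambda\le2|S|\le\bar h$.

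With probability $(x-a)/(2h_j)$, we have $L_j(x)\in(a,x]$ and $D_j(x)$ is the right half of $D_{j+1}(x)$. On this event $y\in D_j(x)$ and $L_{j+1}(x)<a$, so both points select level $j+1$. The transition density in either direction is therefore at least $(x-a)/(4h_j^2)\ge(x-a)/(16H^2)$.

*Case $\bar h<2|S|$.* Here $H\le\bar h<2H$. With probability $\min\{x-a,\bar h-(y-x)\}/\bar h$, the top-level cell of $x$ contains $y$ and has its left endpoint in $(a,x]$. Both points then select the top level. The transition density is at least $\min\{x-a,H/3\}/(4H^2)$.

For $z=-1$, the same bounds hold with $b-y$ in place of $x-a$. Since $(x-a)+(b-y)\ge H/3$, averaging the two orientations gives a density of at least $1/(96H)$. Consequently,

$$\mathcal E_K(f)\ge\frac12\int_0^{m/e}\frac{Q_{2H/3}(S_u)}{96H}\,du, \tag{3}$$

where $H$ depends on $u$.

If $x,y\in S$ and $|x-y|\le2\lambda$, then $|x-y|\le H$. The points $v\in S$ within $H/6$ of $(x+y)/2$ form a set of length at least $H/6$, and each is within $2H/3$ of both $x$ and $y$. Average the inequality

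$$(f(x)-f(y))^2\le2(f(x)-f(v))^2+2(f(v)-f(y))^2$$

over these $v$, and integrate over $x$ and $y$. In each term the unused variable ranges over a set of length at most $4\lambda$. Hence $Q_{2\lambda}(S)\le(96\lambda/H)\,Q_{2H/3}(S)$. Together with (3) and Lemma A.3, this gives $\operatorname{Var}_\pi f\le50e\cdot96^2\,\mathcal E_K(f)$. ∎

**Proof of Corollary 4.3.** The form $\mathcal E_{\rm HR}(f)$ is the expected conditional variance of $f$ given the unoriented line. Applying Proposition 4.2 on each line gives $\mathrm{Eff}\ge c$.

For the cost, condition on the line and on $u$. The position $t$ is uniform on the slice $S$, and $t-L_j(t)$ is uniform on $[0,h_j)$ independently of $t$. Since $J>j$ exactly when $L_j(t)\in S$,

$$\mathbb P(J>j)\le|S|/h_j,\qquad\mathbb P(J\le j)\le h_j/|S| .$$

Hence $\mathbb E|J-\log_2(|S|/\theta_0)|\le C$. Parts 1 and 2 of Lemma A.2 give $\mathbb E|\log_2(|S|/\lambda(X,z))|\le C$. Thus $\mathbb E|J|\le\Lambda+C$. The right side of (2) is concave and increasing in $|J|$, so Jensen's inequality completes the proof. ∎

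**Proof of Proposition 4.4.** Represent the sampler's randomness by a seed. The *visited points* of a run are its start, its evaluated points, and its output. If two targets agree at the visited points of a run on one of them, then the same start and seed give the same run on the other.

In experiment $j$, invariance implies $Y\in I_j(X)$ almost surely. Let $s\le j$ be the least level with $I_s(X)=I_s(Y)$. We prove that, for every integer $r\ge0$,

$$\sum_{j=r+1}^n\mathbb E_j\big[\mathbf 1\{s=j-r\}\varphi^{-N}\big]\le\varphi^{r+2}. \tag{4}$$

*Decoys.* For a dyadic unit cube $A\subset\Omega$, let $I_i(A)$ be its ancestor of side $2^i$, and define the shells $A_i=I_i(A)\setminus I_{i-1}(A)$ for $1\le i\le n$. Let $\omega_1,\dots,\omega_n$ be independent, equal to $1$ with probability $p$ and to $0$ with probability $q=1-p$. Set

$$\gamma_{A,\omega}=\mathbf 1_A+\sum_{i=1}^n\omega_i\mathbf 1_{A_i},$$

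and let $K_{A,\omega}$ be the sampler's kernel on this target.

Consider a run on $\mathbf 1_{I_j(A)}$. Let $a(A)$ count the shells $A_1,\dots,A_j$ that contain a visited point, and let $b$ count such shells among $A_{j+1},\dots,A_n$. With probability $p^{a(A)}q^b$, the decoy agrees with the target at all visited points, and the run is reproduced on the decoy. In experiment $j$, put $a_X=a(I_0(X))$ and $a_Y=a(I_0(Y))$. The count $b$ is the same for both centers.

*Outflow.* The shells are disjoint, so $\sum_{j>r}K_{A,\omega}(x,A_{j-r})\le1$ for $x\in A$. Average over $\omega$, keeping only reproduced runs, and then average over $x\in\Omega$ with $A=I_0(x)$. This gives

$$\sum_{j>r}\mathbb E_j\big[\mathbf 1\{s=j-r\}\,p^{a_X}q^b\big]\le1. \tag{5}$$

*Inflow.* Invariance for the decoy gives

$$\sum_{j>r}\int_{A_{j-r}}\gamma_{A,\omega}(x)K_{A,\omega}(x,A)\,dx\le\int_A\gamma_{A,\omega}=1 .$$

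On a reproduced run, $\gamma_{A,\omega}(x)=1$. For $x\in A_{j-r}$ we also have $I_j(A)=I_j(x)$. Averaging over $\omega$ therefore yields

$$\sum_{j>r}\int_{A_{j-r}}\mathbb E_j\big[\mathbf 1\{Y\in A\}\,p^{a_Y}q^b\mid X=x\big]\,dx\le1 .$$

Sum over the $|\Omega|$ unit cubes $A$ and divide by $|\Omega|$. Since $\sum_A\mathbf 1\{Y\in A,\,X\in A_{j-r}\}=\mathbf 1\{s=j-r\}$,

$$\sum_{j>r}\mathbb E_j\big[\mathbf 1\{s=j-r\}\,p^{a_Y}q^b\big]\le1. \tag{6}$$

*Counting.* Suppose $s=j-r\ge1$. The contributions to $a_X+a_Y+b$ are of four kinds.

- Shells of index below $s$ around $X$ and around $Y$ lie in the disjoint cubes $I_{s-1}(X)$ and $I_{s-1}(Y)$. They contain neither endpoint, so each one counted contains its own evaluated point.
- The two shells of index $s$ contribute $2$.
- The $r$ shells with indices in $(s,j]$ are common to both centers. Each one that contains an evaluated point contributes $2$.
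- Shells of index above $j$ contribute $1$ each if they contain an evaluated point.

Hence $a_X+a_Y+b\le N+r+2$. Choose $q=\varphi^{-1}$, so that $p=\varphi^{-2}$. By the inequality of arithmetic and geometric means,

$$\tfrac12\big(p^{a_X}q^b+p^{a_Y}q^b\big)\ge\varphi^{-(a_X+a_Y+b)}\ge\varphi^{-N-r-2}.$$

Averaging (5) and (6) proves (4).

We have $\|Y-X\|_\infty\le2^s$. Treating $s=0$ separately, the sum in the proposition is at most

$$\sum_{j\ge1}2^{-j}+\sum_{r\ge0}2^{-r}\varphi^{r+2}=1+2\varphi^4<15 .$$

For the second statement, note that (5) requires neither invariance nor halting on the decoys. Take $p=q=1/2$ and use $a_X+b\le N+1$. The resulting sum is at most $1+\sum_{r\ge0}2^{1-r}=5$. ∎

**Proof of Corollary 4.5.** After rescaling, either range of side lengths becomes $2,\dots,2^n$. Use (4) with $r=0$, split according to whether $N\le k:=\frac12\log_\varphi n$, and apply Markov's inequality:

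$$\frac1n\sum_{j}\mathbb P_j(s=j)\le\frac{\varphi^2}{\sqrt n}+\frac1{nk}\sum_j\mathbb E_jN\le\frac C{\log n}\cdot\frac1n\sum_j(1+\mathbb E_jN).$$

Thus some cube satisfies $\mathbb P(s=j)\le C(1+\mathbb EN)/\log n$.

The event $s=j$ says that the move changes which of the $2^d$ half-size subcubes contains the state. Let $f$ assign independent random signs to these subcubes. For any invariant kernel, the mean of its Dirichlet form at $f$ is the probability of such a change. It suffices to show that this probability is at least $1/6$ for hit-and-run, since then $\mathrm{Eff}\le6\,\mathbb P(s=j)$.

Fix a direction $z$ and scale the cube to have side $1$. Let $\ell$ and $\ell'$ be the lengths of the chords through $X$ in the cube and in its subcube. The probability of a change is $\mathbb E(1-\ell'/\ell)$. Since $\ell'$ has the law of $\ell/2$, the Cauchy–Schwarz inequality gives

$$(\mathbb E\ell)^2/4=\big(\mathbb E[\ell(1-\ell'/\ell)]\big)^2\le\mathbb E\ell^2\cdot\mathbb E(1-\ell'/\ell).$$

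The forward distance $T$ to the boundary has $\mathbb ET=\mathbb E\ell/2$ and $\mathbb ET^2=\mathbb E\ell^2/3$. Its survival function $\prod_i(1-t|z_i|)_+$ is submultiplicative, so

$$\tfrac12\mathbb ET^2=\int_0^\infty\!\!\int_0^\infty\mathbb P(T>t+t')\,dt\,dt'\le(\mathbb ET)^2 .$$

Therefore $\mathbb E\ell^2\le\frac32(\mathbb E\ell)^2$, and the probability of a change is at least $1/6$. ∎

**Proof of Theorem 4.6.** Rescale so that $\theta_0=1$.

*Limits on all samplers.* The targets in experiments $1,\dots,n$ belong to $\mathcal L_n$. By Proposition 4.4, one of them has $\mathrm{Jump}\le\min\{1,15\varphi^k/n\}$. Lemma A.2(4) transfers this bound to Gap.

If a uniform target has $\mathrm{Dep}\le\varepsilon$, then $\mathbb P(|Y-X|>\delta\lambda)\ge1-2\delta-\varepsilon$. Taking $\delta=(1-\varepsilon)/4$ gives $\mathrm{Jump}\ge(1-\varepsilon)^2/8$. This forces $k\ge\log_\varphi n-O_\varepsilon(1)$. The second statement of Proposition 4.4 gives the corresponding limits in (c).

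*Construction for (a).* On $\mathcal L_n$, the level $j^\circ$ takes one of $2n+1$ consecutive values. Divide them into $\lceil(2n+1)/F_k\rceil$ sets of at most $F_k$ consecutive levels. Choose $W$ uniformly among these sets and use the uniform move. The budget is $k$ by (1). By Proposition 4.2, the gap is at least $c/\lceil(2n+1)/F_k\rceil$, as required. Lemma A.2(4) transfers this bound to Jump.

*Construction for (b).* Put $\delta=\varepsilon/5$ and take $\gamma=\pi$. Let $\bar\pi$ be the uniform law under the graph of $\pi$, and let $t_0$ be the midpoint of the core. By symmetry, consider the orientation $z=+1$. Call $(t,u)$ *typical* if

$$[t-2^{-r}\lambda,\,t]\subseteq S_u\subseteq E:=[t_0-2^r\lambda,\,t_0+2^r\lambda].$$

If $\xi=\log(m/u)$ lies in $[2^{-r/2},2^r]$, then Lemma A.2(1) shows that the second inclusion holds, and that the first fails with conditional probability at most $2^{-r/2}$. By Lemma A.2(2), we can therefore choose an integer $r$, depending only on $\delta$, so that typical states have $\bar\pi$-probability at least $1-\delta$.

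Choose integers $r'\ge r+1+\log_2(1/\delta)$, $g\ge(2r'+1)/\delta$ and $M\ge2e2^g/\delta$, all depending only on $\delta$. Draw $o$ uniformly from $\{1,\dots,g\}$, and run GoldenStep with the resampling move and

$$W=(o+g\mathbb Z)\cap[-n-g,\,n+g].$$

Since $|W|\le2n+3$, the budget is $\log_\varphi n+O_\varepsilon(1)$.

With probability at least $1-\delta$, no member of $o+g\mathbb Z$ is within $r'$ of $\log_2\lambda$. Let $j^-<\log_2\lambda<j^+$ be the neighboring members; both are in $W$. With conditional probability at least $1-2^{r+1-r'}\ge1-\delta$, the grid $G_{j^+}$ misses $E$. On these two events, every typical state answers "yes" at levels up to $j^-$ and "no" at levels from $j^+$ on. All typical states then select $j^+$ and the same cell $D$, whose length is at most $2^g\lambda$.

We use the standard minorization of the resampling move (cf. Andrieu et al., 2018). By Jensen's inequality and $m\lambda\le e$, the density of $t'\in D$ is at least

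$$\frac{M\pi(t')}{|D|}\,\mathbb E\frac1{\pi(t)+\pi(t')+\sum_{i=2}^M\pi(t_i)}\ge\frac{M\pi(t')}{2m|D|+M}\ge(1-\delta)\pi(t').$$

Proposals between typical states pass the check. The joint law of the old and new states therefore dominates $(1-\delta)^3\,\bar\pi\otimes\bar\pi$ on pairs of typical states. Hence $\mathrm{Dep}\le1-(1-\delta)^5\le\varepsilon$.

*Constructions for (c).* On a log-concave target, ordinary bisection finds the same $J$ with $\lceil\log_2|W|\rceil$ tests. By monotonicity, the event $J(t',u')=J$ is decided by at most two tests. One is at level $J$; it is needed only if $J<\max W$, in which case its value is already stored. The other is at the preceding level of $W$, if there is one. The same kernel can thus be implemented on log-concave targets with at most $M+\lceil\log_2|W|\rceil+1$ evaluations, and with $M$ evaluations if $|W|=1$. Repeat both constructions, using sets of $\max\{1,2^{k-2}\}$ levels for (a). ∎

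**Proof of Theorem 4.7(a).** With $U=-\log\gamma$, define

$$\hat\jmath(t)=-\tfrac12\log_2\big(U(t+\theta_0)-2U(t)+U(t-\theta_0)\big),$$

and set $\hat\jmath(t)=0$ if the second difference is not a positive real number.

On $\mathcal M_\kappa$, the second difference lies in $[\nu\theta_0^2,\kappa\nu\theta_0^2]$, and $\sqrt{8/(\kappa\nu)}\le\lambda\le\sqrt{8/\nu}$. Hence $\log_2(\lambda/\theta_0)$ and all values of $\hat\jmath$ lie in one interval of length $w=(3+\log_2\kappa)/2$.

Let $n=\lceil w/\varepsilon\rceil$, and partition $\mathbb R$ into blocks of length $2n$ with a uniform random offset. Let $v$ be the center of the block containing $\hat\jmath(x)$. Run the sampler of Theorem 4.6(b) with accuracy $\varepsilon/2$ and initial step size $\theta_02^v$. Accept its output $y$ only if $\hat\jmath(y)$ is in the same block. This adds four evaluations, and it is reversible for every target by Lemma A.1.

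For a target in $\mathcal M_\kappa$, the interval of length $w$ lies in a single block with probability at least $1-\varepsilon/2$. In that case $v$ does not depend on $x$, the width is within a factor $2^n$ of $\theta_02^v$, and the extra check always passes. Thus $\mathrm{Dep}\le\varepsilon$. ∎

**Proof of Theorem 4.7(b).** We construct smooth targets to which the decoy argument applies. Let $k$ be the budget.

*The targets.* Let $n\ge40/(1-\varepsilon)$ be an integer, $B=n^2$, and $\Omega=[0,B^n)$. In this proof, $I_i(t)$ is the $B$-adic interval of length $B^i$ containing $t$. For such an interval $I$ of level $j\in\{1,\dots,n\}$, with ancestors $I=I_j\subset\dots\subset I_n$, define

$$V_I(t)=\max_{j\le i\le n}2^i\operatorname{dist}(t,I_i),\qquad U_0(t)=\frac{t^2}{2B^{2n}},\qquad U_I=U_0+\rho*V_I .$$

Here $\rho$ is a fixed smooth, even probability density supported on $[-1,1]$. The function $V_I$ is convex and $2^n$-Lipschitz, so

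$$B^{-2n}\le U_I''\le B^{-2n}+2^n\|\rho'\|_1 .$$

Thus $e^{-U_I}\in\mathcal M_\kappa$ whenever $\log\kappa\ge Cn\log n$. We use three further properties.

1. We have $U_I=U_0$ at points more than distance $1$ from $\mathbb R\setminus I$.
2. If $I'\subseteq I$ is a $B$-adic interval of level at least $1$, then $U_{I'}=U_I$ wherever $\operatorname{dist}(t,I)>|I|+1$. Indeed, if $\operatorname{dist}(t,I)\ge|I|$, each additional term in the maximum defining $V_{I'}$ is at most $2^{j-1}(\operatorname{dist}(t,I)+|I|)\le2^j\operatorname{dist}(t,I)$.
3. The normalized density satisfies $\pi_I(t)\le2e^{-\operatorname{dist}(t,I)}/|I|$. Indeed, $\rho*V_I\ge V_I\ge\operatorname{dist}(\cdot,I)$ by Jensen's inequality, and $\int e^{-U_I}\ge e^{-1/2}(|I|-2)\ge|I|/2$ by property 1.

Call a run on $e^{-U_I}$ *good* if $X$ and $Y$ are at distance at least $|I|/n$ from each other and from $\mathbb R\setminus I$. By property 3, two independent draws from $\pi_I$ violate this condition with probability at most $20/n$. A stationary run is therefore good with probability at least $(1-\varepsilon)/2$.

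In experiment $j$, now draw $X$ uniformly from $\Omega$ and use the potential $U_{I_j(X)}$. Since $\pi_I\le2/|I|$,

$$\mathbb P_j(\text{good})\ge(1-\varepsilon)/4. \tag{7}$$

For a good run, let $a_X$ and $a_Y$ count the evaluations within $B^j/(3n)$ of $X$ and of $Y$, and let $b$ count the evaluations outside $I$. The three regions are disjoint, so $a_X+a_Y+b\le k$.

*The decoys.* Let $r_i=\alpha B^i/n$ for $1\le i\le n$, where $\alpha\in(1/8,1/4)$, and put $r_0=0$ and $r_{n+1}=\infty$. For a $B$-adic unit interval $A\subset\Omega$ with midpoint $t_A$, define the shells

$$A_i=\{t:r_i\le|t-t_A|<r_{i+1}\},\qquad0\le i\le n .$$

Note that $A\subset A_0$, since $r_1>3$. Choose $\alpha$ so that, in every experiment, almost surely no visited point equals any $t_A\pm r_i$ with $1\le i\le n$. The laws of the visited points have countably many atoms, so this excludes only countably many $\alpha$.

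Let $p=\varphi^{-2}$, $q=\varphi^{-1}$ and $\delta=1/(k+1)$. The decoy potential equals $U_0$ on $A_0$. Independently on each other shell $A_i$, it equals

$$\begin{cases}U_0&\text{with probability }(1-\delta)p,\\ U_{I_1(t_A)}&\text{with probability }(1-\delta)q,\\ U_{I_i(t_A)}&\text{with probability }\delta.\end{cases}$$

Modify this potential within distance $\eta<1$ of the shell boundaries $t_A\pm r_i$, $1\le i\le n$, to make it $C^\infty$. It grows at least quadratically, so it defines a positive smooth target, on which the sampler is exact. For now, count only runs whose visited points are more than $\eta$ from all these boundaries.

Consider a good run in experiment $j$ with one endpoint in $A$, so that $I=I_j(t_A)$.

- The shells of index below $j$ are within $r_j+1/2\le B^j/(3n)$ of that endpoint. By property 1, $U_I=U_0$ on them.
- The shells of index above $j$ are at distance at least $r_{j+1}\ge3B^j$ from $t_A$. They lie outside $I$, and $U_I=U_{I_1(t_A)}$ on them by property 2.
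- The other endpoint lies in $A_j$, since its distance from $t_A$ is between $B^j/n-1/2$ and $B^j$.

Suppose the decoy makes the third choice on $A_j$, the first choice on each lower shell containing an evaluation, and the second choice on each higher shell containing an evaluation. It then agrees with $U_I$ in a neighborhood of every visited point. All derivatives agree too, and the run is reproduced. If $a\in\{a_X,a_Y\}$ is the count for the endpoint in $A$, this has probability at least

$$\delta(1-\delta)^kp^aq^b\ge\frac{p^aq^b}{e(k+1)} .$$

*The two flows.* From any $x\in A$, the probabilities of moving to the disjoint shells $A_j$ sum to at most $1$. Averaging as in (5) and letting $\eta\to0$ gives

$$\sum_{j=1}^n\mathbb E_j[\mathbf 1_{\rm good}\,p^{a_X}q^b]\le e(k+1).$$

By invariance, the unnormalized flows from the shells $A_j$ into $A$ sum to at most $\int_Ae^{-U_0}\le1$. On a reproduced good run, the unnormalized decoy density at the start is $e^{-U_0(X)}\ge e^{-1/2}$. Summing over $A$ as in (6) and letting $\eta\to0$ gives

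$$\sum_{j=1}^n\mathbb E_j[\mathbf 1_{\rm good}\,p^{a_Y}q^b]\le e^{3/2}(k+1).$$

On a good run, the average of the two weights is at least $\varphi^{-(a_X+a_Y+b)}\ge\varphi^{-k}$. With (7), this yields

$$(k+1)\varphi^k\ge\frac{(1-\varepsilon)\,n}{4e^{3/2}} .$$

Hence $k\ge\log_\varphi n-O_\varepsilon(\log\log n)$. Taking $n=\lfloor c\log\kappa/\log\log\kappa\rfloor$ with $c$ sufficiently small completes the proof. ∎
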